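\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{booktabs}

\renewcommand*{\P}{\mathbb{P}}
\newcommand*{\giv}{\;|\;}
\newcommand*{\set}[1]{\mathrm{#1}}
\newcommand*{\col}[1]{\mathcal{#1}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\begin{document}

\title{Effect measures that have a study design of their own under selection into multiple samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A case-control study identifies the odds ratio and nothing else about the risks, and a case-cohort study can do the same for the risk ratio.
  Schnell \& Kenah (2024) provide a graphical framework for studies made of several nested or overlapping samples, each recording its own variables.
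  We ask which effect measures have a design of their own in this framework when no selection probability is known.
  A smooth functional of the distribution of finitely many binary variables, or a vector of them, is exactly what some design identifies if and only if its level sets are locally those of rational functions with rational coefficients.
  We also determine exactly when the design can be chosen so that, for an open set of selection probabilities, it does not even provide bounds within a level set.
  The risk difference and the marginal causal odds ratio for a time-dependent exposure have such designs.
  The difference of reciprocal risks has a design of its own, but every design that identifies it generically bounds the risks away from zero.
  The proportional hazards ratio and the probit and arcsine differences have none: a design that identifies one of them generically determines both risks up to finitely many values.
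\end{abstract}

\section{Introduction}

Study designs in epidemiology are usually taught together with the effect measures they estimate.
\cite{cornfield1951} observes that a case-control sample retains the odds ratio although it loses the risks, and drawing the comparison group from the whole cohort gives the risk ratio instead \citep{kupper1975, prentice1986}.
\cite{penning2022} catalog the causal contrasts identified by the main variants of control sampling.
\cite{edwards1963} characterizes the odds ratio among measures of association by its invariance to rescaling the rows and columns of a $2 \times 2$ table, and \cite{kagan2001} gives a related characterization of the logit link.
\cite{didelez2010} and \cite{bareinboim2012} give graphical conditions under which odds ratios survive selection.
Other measures are usually obtained by adding enough external information to recover the risks \citep{wacholder1996, king2002}, or else they are bounded \citep{gabriel2022, jun2020}.

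\cite{schnell2024} extend the potential outcomes approach of \cite{kenah2023} to studies with several samples, which may be nested or overlapping and may record different variables.
In their examples, the arrangement of the samples decides which measure is learned.
A case-control sample gives the odds ratio, adding a survey of exposure gives the risk ratio, and a case-cohort study with an outcome subsample gives both risks.
For general collections of data sources, \cite{tikka2021} search for identifying formulas, \cite{kivva2026} show that the do-calculus misses some of them, and \cite{karvanen2026} gives tools for proving that none exists.
These works begin with a design and ask what it identifies.

We begin instead with the measure, and ask whether any arrangement of samples stands to it as the case-control study stands to the odds ratio.
Because selection acts on a table by rescaling its cells, one might expect a short list of multiplicative measures.
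Theorem~\ref{thm:rational} shows that the list consists of all rational functions and, up to local changes of scale, nothing else.
It holds for any number of exposures and covariates and for vectors of measures.
Theorem~\ref{thm:bounds} then determines which information in the form of bounds must accompany a given rational measure.
We are not aware of an earlier result of either kind in which the design is allowed to vary.

Two of our tools come from other fields.
The constructions are randomized encodings in the sense of \cite{ishai2000} and \cite{applebaum2014}, and they use the multiplication identity of \cite{beaver1991}.
What we add is a way to realize such an encoding by sampling alone, with unknown selection probabilities in place of random keys.
This differs from randomized response \citep{warner1965}, in which the randomization probabilities are known.
The converse uses the standard argument for linear disjointness of constants in differential algebra \citep{kolchin1973}.
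\cite{ovchinnikov2021} use related arguments to study identifiable functions in models given by differential equations.

\section{Designs and identified sets}

\subsection{Designs with multiple samples}

Let $V = (V_1, \dots, V_d)$ be binary variables with a strictly positive and otherwise unrestricted distribution.
We parameterize it by the conditional probabilities $\P[V_j = 1 \giv V_1 = v_1, \dots, V_{j-1} = v_{j-1}]$, which vary freely in $(0,1)$.
Let $x = (x_1, \dots, x_n)$ be the ones of interest, possibly all of them, and let $o_i = x_i / (1 - x_i)$ be their odds.
The running example has $V = (A, Y)$ and $x = (R_0, R_1)$, where $R_a = \P[Y = 1 \giv A = a]$.
Under exchangeability and consistency these are the causal risks $\P[Y^a = 1]$.

A \emph{criterion} is a possibly empty conjunction of statements of the form $V_j = v$ or $S_i = s$.
A \emph{design} is a finite sequence of selection indicators $S_1, S_2, \dots$, each specified in terms of $V$ and the earlier indicators by
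\begin{enumerate}
\item an eligibility criterion of positive probability,
\item a possibly empty set of stratifying variables, and
\item a possibly empty set of recorded variables.
\end{enumerate}
Ineligible individuals are not selected.
Given $V$ and the earlier indicators, an eligible individual is selected with an unknown probability in $(0,1)$ that is specific to the individual's stratum.
A sample without stratifying variables is a \emph{simple random sample}, and we call its one selection probability its \emph{fraction}.

Each of these ingredients appears in \cite{schnell2024}.
Their case-cohort study has nested samples, a sample restricted to cases, and a base cohort that records nothing.
In their screening example, selection depends on earlier testing, and the later sample records who was tested earlier.

Let $\nu$ collect the selection probabilities and the conditional probabilities of $V$ that are not in $x$.
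The \emph{data} $D(x, \nu)$ are the distributions of the recorded variables in each sample, that is, given $S_j = 1$ for each $j$.
Every entry of $D$ is a rational function with rational coefficients that is defined at all parameter values.
The \emph{identified set} is
\begin{equation}
  \col{I}(x, \nu) = \{ x' : D(x', \nu') = D(x, \nu) \text{ for some } \nu' \}.
\end{equation}
Throughout, ``almost every'' refers to Lebesgue measure on the parameters.

\subsection{Effect measures with their own design}

An \emph{effect measure of rank $k$} is a map $\psi = (\psi_1, \dots, \psi_k)$ that is continuously differentiable, with Jacobian of rank $k$, on an open subset of $(0,1)^n$ of full measure.
In the running example with $k = 1$, its level sets are the contours on a Rothman diagram \citep{kenah2023rothman}.
A design \emph{identifies} $\psi$ if equal data imply equal values of $\psi$ wherever it is defined.
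It identifies $\psi$ \emph{locally} if, for almost every $(x, \nu)$, $\psi$ is constant on the part of $\col{I}(x, \nu)$ near $x$.
We say that $\psi$ has a design of its own if some design satisfies the following:

\begin{condition}[Specificity]
  \label{cnd:specific}
  For almost every $(x, \nu)$, the identified set $\col{I}(x, \nu)$ coincides in a neighborhood of $x$ with the level set of $\psi$ through $x$.
\end{condition}

A design can be specific for $\psi$ and still rule out distant parts of the level set.
The next condition excludes this as well.

\begin{condition}[No bounds]
  \label{cnd:no-bounds}
  For almost every $x$, there is a nonempty open set of values of $\nu$ for which $\col{I}(x, \nu)$ is the entire level set of $\psi$ through $x$.
\end{condition}

A sample stratified on $Y$ that records $(A, Y)$ satisfies both conditions for the odds ratio.
A base cohort stratified on $A$, with $A$ recorded in a random subcohort and in a random sample of its cases, satisfies both for the risk ratio.

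\section{Tools for constructing and ruling out designs}

\subsection{Identifying polynomials and nothing else}

A \emph{proportion} is a probability $\P[\set{E} \giv \set{F}]$, where $\set{E}$ and $\set{F}$ are criteria with $\P[\set{E}, \set{F}] > 0$.
Each $x_i$ is a proportion, and so is the fraction of any simple random sample.

\begin{lemma}[Reading a proportion]
  \label{lem:reading}
  For any proportion $\P[\set{E} \giv \set{F}]$, three samples can be added to a design so that the added data are equivalent to that proportion together with the fraction of one of the new samples.
\end{lemma}

To see this, draw a simple random sample $T$ from $\set{E}$, with fraction $t$, that records nothing.
Then draw simple random samples from $\set{E}$ and from $\set{F}$ that record only $T$.
Their data are $t$ and $t \, \P[\set{E} \giv \set{F}]$.
We may therefore describe a design by listing the proportions that it reads.

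The main construction replaces proportions by arbitrary polynomials in them.
Below, a \emph{base design} is one whose samples record nothing, and its \emph{base parameters} are its selection probabilities and the distribution of $V$.

\begin{lemma}[Encoding]
  \label{lem:encoding}
  Let $\xi = (\xi_1, \dots, \xi_N)$ be proportions defined on a base design, and let $Q$ be a finite vector of polynomials with integer coefficients.
  The design can be extended by samples with selection probabilities $\tau$ so that the following hold, where $\xi$ and $\xi'$ arise from two values of the base parameters.
  \begin{enumerate}[label=(\roman*)]
  \item The data determine $Q(\xi)$.
  \item For every $\xi$ and $\tau$, if $Q(\xi') = Q(\xi)$ and $\xi'$ is close enough to $\xi$, then the second value of the base parameters gives the same data with some $\tau'$.
  \item There is a nonempty open set $\col{T}$, not depending on the base parameters, such that for $\tau \in \col{T}$ statement (ii) holds without the requirement of closeness.
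  \end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:encoding}.
The difficulty is that the probability of an event is affine in each selection probability, and that no two samples can be assumed to have the same fraction.
We overcome it by lowering the degree of $Q$ with auxiliary unknowns and then hiding each remaining monomial behind the size of an auxiliary sample.

\subsection{Characterization via rationality}

\begin{condition}[Rationality]
  \label{cnd:rational}
  There are rational functions $\varphi_1, \dots, \varphi_k$ of $x$ with rational coefficients whose gradients span the same space as those of $\psi_1, \dots, \psi_k$ at almost every $x$.
\end{condition}

Under this condition, $\psi$ and $\varphi$ have the same level sets near every point where both have rank $k$.
For example, the log odds ratio satisfies it.
The following lemma, proved in Appendix~\ref{app:dimension}, shows that other level sets cannot arise.

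\begin{lemma}[Dimension of the identified set]
  \label{lem:dimension}
  Every design has an integer $m \geq 0$ such that, for almost every $(x, \nu)$, the set $\col{I}(x, \nu)$ contains no differentiable manifold of dimension greater than $m$, and is finite if $m = 0$.
  If the design locally identifies a measure $\psi$ of rank $k$, then $m \leq n - k$, and equality implies that $\psi$ satisfies Condition~\ref{cnd:rational}.
\end{lemma}

\begin{theorem}[Measures with their own design]
  \label{thm:rational}
  Some design is specific for $\psi$ if and only if $\psi$ satisfies the rationality condition.
  Moreover, let $\varphi = (f_1 / g_1, \dots, f_k / g_k)$, where $f_j$ and $g_j$ are polynomials in $x$ with integer coefficients.
  There is one design such that, at every $x$ where no $g_j$ vanishes,
  \begin{enumerate}[label=(\alph*)]
  \item for every $\nu$, the set $\col{I}(x, \nu)$ is contained in the level set of $\varphi$ through $x$ and coincides with it near $x$;
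  \item every point of that level set belongs to $\col{I}(x, \nu)$ for some $\nu$.
  \end{enumerate}
  Thus, on the domain of $\varphi$, the functions of $x$ that this design identifies are exactly the functions of $\varphi$.
\end{theorem}

Necessity follows from Lemma~\ref{lem:dimension}.
A specific design identifies $\psi$ locally, and almost all of its identified sets contain a manifold of dimension $n - k$, so $m = n - k$.

For the construction, let the base design consist of $k$ simple random samples of the population with fractions $\rho_1, \dots, \rho_k$.
Apply Lemma~\ref{lem:encoding} to $\xi = (x, \rho)$ and
\begin{equation}
  \label{eq:projective}
  Q(x, \rho) = \left( \rho_j f_j(x) g_j(x), \; \rho_j g_j(x)^2 \right)_{j = 1, \dots, k}.
\end{equation}
The data determine whether $g_j(x) = 0$ and, if it is not, the ratio $f_j(x) / g_j(x)$.
If $\varphi(x') = \varphi(x)$, then $Q(x', \rho') = Q(x, \rho)$ for $\rho_j' = \rho_j g_j(x)^2 / g_j(x')^2$.
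When $x'$ is near $x$, $\rho'$ is near $\rho$, so part (ii) of the lemma gives (a).
For any given $x'$, we have $\rho' \in (0,1)^k$ if $\rho$ is small enough, so part (iii) gives (b).
Finally, if $\psi$ satisfies Condition~\ref{cnd:rational}, then by (a) the design for $\varphi$ is specific for $\psi$.

\subsection{Bounds that no design can avoid}

The design based on \eqref{eq:projective} gives a lower bound on each $|g_j|$, because $\rho_j < 1$.
For some measures a better design removes such bounds, but for others no design can.

Write a scalar rational measure as $\varphi = f(o) / g(o)$, where
\begin{equation}
  f(o) = \sum_{\alpha \in \col{A}} f_\alpha o^\alpha, \qquad
  g(o) = \sum_{\alpha \in \col{A}} g_\alpha o^\alpha
\end{equation}
are now polynomials in the \emph{odds} with integer coefficients.
Here $o^\alpha = \prod_i o_i^{\alpha_i}$, and $\col{A}$ is the set of exponents with $(f_\alpha, g_\alpha) \neq (0, 0)$.
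Define the \emph{clearance}
\begin{equation}
  M(x) = \frac{|g(o)|}{H(o)}, \qquad H(o) = \sum_{\alpha \in \col{A}} o^\alpha.
\end{equation}
It compares the denominator with the monomials from which the measure is built.

\begin{theorem}[Unavoidable bounds]
  \label{thm:bounds}
  Let $\varphi = f / g$ be as above.
  \begin{enumerate}[label=(\alph*)]
  \item Suppose $f$ and $g$ have no common factor.
    In every design that identifies $\varphi$, the clearance is bounded away from zero on $\col{I}(x, \nu)$ for almost every $(x, \nu)$.
  \item There is a design that identifies $\varphi$ and has the following property.
    For every $\varepsilon > 0$ and every $x$ with $g \neq 0$, there is a nonempty open set of values of $\nu$ for which
    \[
      \col{I}(x, \nu) \supseteq \{ x' : \varphi(x') = \varphi(x), \; M(x') \geq \varepsilon \}.
    \]
  \end{enumerate}
  Consequently, for $f / g$ in lowest terms, some design identifies $\varphi$ and gives no bounds (Condition~\ref{cnd:no-bounds}) if and only if the clearance is bounded away from zero on the level set through almost every $x$.
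\end{theorem}

Parts (a) and (b) are proved in Appendices~\ref{app:bounds-necessary} and \ref{app:bounds-sufficient}.
In the final statement, sufficiency is (b) with $\varepsilon$ equal to the infimum of $M$ on the level set.
For necessity, Fubini's theorem shows that for almost every $x$ the conclusion of (a) holds for almost every $\nu$, and hence for some $\nu$ in the open set of Condition~\ref{cnd:no-bounds}.

Part (b) does not require lowest terms, which gives two convenient cases.
If $\varphi$ is a polynomial in $x$ with integer coefficients and degree $d_i$ in $x_i$, we may take $g = \prod_i (1 + o_i)^{d_i}$, so that $g \geq H$ and $M \geq 1$.
If $f$ and $g$ have nonnegative coefficients, then $H \leq f + g$ and $M \geq 1 / (1 + \varphi)$.
In both cases there is a design that gives no bounds.

The negative results hold for a larger class of designs than the one used in the constructions.
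Lemma~\ref{lem:dimension} uses only that $D$ is rational with rational coefficients.
Theorem~\ref{thm:bounds}(a) uses in addition that the entries of $D$ are conditional probabilities under a selection mechanism whose parameters are separate from $x$.
Both remain true if some selection probabilities are equal or are known rational numbers, if eligibility is an arbitrary event, or if sampling fractions and links between records are available.

\section{Examples}

Section~\ref{sec:registry} gives a small design that shows how unknown fractions can hide an additive baseline.
Section~\ref{sec:links} sorts the usual link functions into three classes.
Section~\ref{sec:time-dependent} treats marginal effects of time-dependent exposures.

\subsection{The risk difference from an incomplete registry}
\label{sec:registry}

\begin{figure}
  \centering
  \begin{tikzpicture}[->, >=stealth, semithick]
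    \node (a) at (0, 0) {$A$};
    \node (y) at (4, 0) {$Y$};
    \node (s0) at (2, -1.5) {$S_0$};
    \node (s1) at (0, -1.5) {$S_1$};
    \node (s2) at (4, -1.5) {$S_2$};
    \path (a) edge (y) (a) edge (s1) (y) edge (s2) (s0) edge (s1) (s0) edge (s2);
  \end{tikzpicture}
  \caption{
    A registry $S_0$ with unknown coverage, and simple random samples $S_1$ of its exposed members and $S_2$ of its cases.
    The samples that record membership in $S_1$ or $S_2$ are not shown.
  }
  \label{fig:registry}
\end{figure}

Let $\pi = \P[A = 1]$, $q = \P[Y = 1]$, and $\Delta = R_1 - R_0$, so that $q = R_0 + \pi \Delta$.
A registry $S_0$ covers an unknown fraction $u$ of the population at random (Figure~\ref{fig:registry}).
By Lemma~\ref{lem:reading}, we can arrange to learn only
\begin{equation}
  \begin{aligned}
    \P[S_0 = 1, A = 1] &= u \pi, \\
    \P[S_0 = 1, Y = 1] &= u q, \\
    \P[S_0 = 1, Y = 1 \giv A = 0] &= u R_0.
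  \end{aligned}
\end{equation}
Then $\Delta = (u q - u R_0) / (u \pi)$ is identified.
Replacing $(u, \pi, R_0, R_1)$ by $(u / c, \, c \pi, \, c R_0, \, c R_0 + \Delta)$ leaves the data unchanged for all $c$ near $1$, so the design is specific for $\Delta$.
It does give a bound, because the baseline risk must exceed the observed value $u R_0$.
Since $\Delta$ is a polynomial, Theorem~\ref{thm:bounds} shows that a larger design avoids this.

\subsection{Link functions}
\label{sec:links}

Consider $\psi = \ell(R_1) - \ell(R_0)$ for a smooth link $\ell$ with nonvanishing derivative.
Its contours have slope $\ell'(R_0) / \ell'(R_1)$.
The rationality condition forces this slope to be a rational function, and fixing $R_1$ shows that $\ell'$ must be rational.
Otherwise, Lemma~\ref{lem:dimension} with $n = 2$ and $k = 1$ leaves only $m = 0$.
Any design that identifies $\psi$ then determines both risks up to finitely many values for almost every $(x, \nu)$.

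This applies to the following links:
\begin{itemize}
\item the complementary log-log link, for which $\ell'(r) = -1 / \{(1 - r) \log(1 - r)\}$;
\item the probit link, for which $\ell'(r) \sim 1 / \{ r \sqrt{2 \log(1/r)} \}$ as $r \to 0$;
\item the link $\arcsin \sqrt{r}$, and the power link $r^\lambda$ when $\lambda$ is not an integer.
\end{itemize}
The first has the contours of $\log(1 - R_1) / \log(1 - R_0)$, the hazard ratio under proportional hazards.
There is no conflict with risk-set sampling, which uses event times as well as the binary outcome.

For a negative integer power $\lambda = -j$, the measure is rational and has its own design.
In lowest terms,
\begin{equation}
  R_1^{-j} - R_0^{-j} = \frac{(1 + o_1)^j o_0^j - (1 + o_0)^j o_1^j}{(o_0 o_1)^j},
  \qquad
  M \leq \frac{(o_0 o_1)^j}{o_0^j + o_1^j} \leq \min(o_0, o_1)^j.
\end{equation}
Every contour approaches the origin.
By Theorem~\ref{thm:bounds}(a), however, every design that identifies this measure gives a positive lower bound on both risks for almost every $(x, \nu)$.
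Table~\ref{tab:links} collects these results.

\begin{table}
  \centering
  \begin{tabular}{lcc}
    \toprule
    Link & Own design & Design giving no bounds \\
    \midrule
    Identity, log, logit, positive integer powers & Yes & Yes \\
    Reciprocal and other negative integer powers & Yes & No \\
    Complementary log-log, probit, arcsine, other powers & No & No \\
    \bottomrule
  \end{tabular}
  \caption{Designs for the measure $\ell(R_1) - \ell(R_0)$.}
  \label{tab:links}
\end{table}

\subsection{Time-dependent exposures}
\label{sec:time-dependent}

Let $V = (L_1, A_1, \dots, L_J, A_J, Y)$, where $L_t$ are time-dependent confounders, and let $x$ contain all of the conditional probabilities.
Under sequential exchangeability and consistency, the causal risk under the exposure history $\bar{a}$ is given by the g-formula \citep{robins1986}:
\begin{equation}
  R_{\bar{a}} = \sum_{\bar{l}} \P[Y = 1 \giv \bar{l}, \bar{a}] \prod_{t=1}^J \P[l_t \giv \bar{l}_{t-1}, \bar{a}_{t-1}].
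\end{equation}
Both $R_{\bar{a}}$ and $1 - R_{\bar{a}}$ are sums of products of the $x_i$ and $1 - x_i$, with each index used at most once per product.
The causal risk difference between two histories is therefore a polynomial.
The marginal causal risk ratio and odds ratio are ratios of polynomials in the odds with nonnegative coefficients, as is seen by multiplying numerator and denominator by $\prod_i (1 + o_i)^2$.

An ordinary case-control sample does not generally identify the marginal odds ratio, even for a single exposure with a measured confounder \citep{coston2022}.
By Theorem~\ref{thm:bounds}, each of these three contrasts is nevertheless identified by a design under which, for an open set of selection probabilities, every distribution of $V$ with the same contrast is compatible with the data.
By Theorem~\ref{thm:rational}, there is also one design that identifies the marginal odds ratios between all pairs of histories and no function of $x$ that they do not determine.

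\section{Conclusion}

With multiple samples, having a design of its own does not distinguish the odds ratio from any other rational effect measure.
For a proposed measure, the results give the following procedure:
\begin{enumerate}
\item Express the measure in terms of conditional probabilities, using the g-formula if necessary;
\item Check whether its level sets are locally those of rational functions, since otherwise every design that identifies it reveals more;
\item If they are, apply Lemma~\ref{lem:encoding} to \eqref{eq:projective} to obtain a design;
\item For a scalar measure, compute the clearance in lowest terms to see whether bounds can be avoided.
\end{enumerate}

Our general constructions use many samples, some of which record membership in others, and we make no claim about their efficiency.
They show what the framework permits and are not proposals for field work.
Also, Condition~\ref{cnd:no-bounds} concerns an open set of selection probabilities, whereas the case-control study gives no bounds at any selection probabilities.
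We do not know which measures have a design with that stronger property.
That question, and the smallest number of samples needed for a given measure, remain open.

\clearpage

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}
\setcounter{section}{0}

\section{Proof of Lemma~\ref{lem:encoding}}
\label{app:encoding}

Write $\xi_i = \P[\set{E}_i \giv \set{F}_i]$.
Every sample added below is a simple random sample.
None records anything, apart from those used at the end to read proportions by Lemma~\ref{lem:reading}.

\subsection{Inputs}

Draw $W$ from the population with fraction $w$.
For each $i$, draw $Z_i$ with fraction $u_i$ from those who have $W = 1$ and satisfy $\set{E}_i$.
Because $W$ is independent of $V$ and the base indicators,
\begin{equation}
  \begin{aligned}
    a_i &:= \P[Z_i = 0 \giv W = 1, \set{F}_i] = 1 - u_i \xi_i, \\
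    b_i &:= \P[Z_i = 0 \giv W = 1, \set{E}_i] = 1 - u_i.
  \end{aligned}
\end{equation}
We call $s = (a, b) \in (0,1)^{2N}$ the \emph{inputs}.
Let $\kappa$ be the largest degree of an entry of $Q$.
The entries of
\begin{equation}
  P(s) = \Big( u, \; \big(\textstyle\prod_i u_i\big)^{\kappa} Q(\xi) \Big)
\end{equation}
are integer polynomials in $s$, and knowing $P(s)$ is equivalent to knowing $u$ and $Q(\xi)$.

\subsection{Lowering the degree}

We modify the list $P$ by introducing real variables called \emph{masks}.
Suppose a polynomial in the current list has a term $c \, s_i \mu$, where $c$ is an integer and the monomial $\mu$ also contains an input.
Introduce two new masks $r$ and $\tilde{r}$, append $s_i + r$ and $\mu + \tilde{r}$ to the list, and subtract $c (s_i + r)(\mu + \tilde{r})$ from the polynomial.
This replaces the term by $-c (s_i \tilde{r} + \mu r + r \tilde{r})$.

Every new term has lower degree in the inputs than the removed term, and no term contains a mask twice.
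If we always treat a term of highest degree in the inputs, the process therefore stops.
It ends with a list $G(s, r)$ of integer polynomials in which every monomial is a product of distinct masks and at most one input.

After each step, the new list determines, and is determined by, the old list together with the two appended polynomials.
Number the masks in order of introduction.
By induction, $G(s, r) = G(s', r')$ if and only if $P(s) = P(s')$ and
\begin{equation}
  \label{eq:triangular}
  r_l + h_l(s, r_1, \dots, r_{l-1}) = r'_l + h_l(s', r'_1, \dots, r'_{l-1}) \quad \text{for all } l,
\end{equation}
where $r_l + h_l$ is the polynomial appended with $r_l$, as first written.
Given $(s, s', r)$, the system \eqref{eq:triangular} has a unique solution $r'$.
This solution is a polynomial in $(s, s', r)$ and equals $r$ when $s' = s$.
By compactness, there is a positive integer $K$ such that every $|r'_l| < K$ whenever $s, s' \in [0,1]^{2N}$ and every $|r_l| \leq 1$.

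Substitute $r_l = K (2 z_l - 1)$, so that $z_l \in (0,1)$ corresponds to $|r_l| < K$.
The entries $G_j$ become integer polynomials in $(s, z)$ whose monomials are products of distinct $z_l$ and at most one input.
For each $l$, draw $\tilde{Z}_l$ from those with $W = 1$, with fraction $1 - z_l$.

\subsection{Hiding the monomials}

Repeating terms as necessary, write
\begin{equation}
  G_j = \sum_{e \in \col{E}_j^+} \mu_e - \sum_{e \in \col{E}_j^-} \mu_e,
\end{equation}
where the $\mu_e$ are monomials with coefficient $1$ and all of the index sets are disjoint.
For each $e$, define two criteria.
The criterion $\set{C}_e$ requires $\tilde{Z}_l = 0$ for each $z_l$ in $\mu_e$, and it also requires $Z_i = 0$ if $\mu_e$ contains $a_i$ or $b_i$.
The criterion $\set{B}_e$ is $\set{F}_i$ if $\mu_e$ contains $a_i$, is $\set{E}_i$ if it contains $b_i$, and is empty otherwise.
Then $\P[\set{C}_e \giv W = 1, \set{B}_e] = \mu_e$, and $\set{C}_e$ always holds when $W = 0$.

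For each $e$, draw two samples $T_e$ and $\tilde{T}_e$.
Each is drawn from those with $W = 0$ who belong to no earlier sample of this kind.
These samples are disjoint, and jointly with $W$ they are independent of $V$ and the base indicators.
As their fractions vary, their sizes $t_e = \P[T_e = 1]$ and $\tilde{t}_e = \P[\tilde{T}_e = 1]$ range over all positive vectors with sum less than $1 - w$.

The design reads $w = \P[W = 1]$ and, for all $e$ and $j$,
\begin{equation}
  \label{eq:readings}
  \begin{aligned}
    \P[\set{C}_e, T_e = 0 \giv \set{B}_e] &= 1 - w + (w \mu_e - t_e), \\
    \P[T_e = 0, \tilde{T}_e = 0] &= 1 - (t_e + \tilde{t}_e), \\
    \P\big[T_e = 0 \text{ for } e \in \col{E}_j^+, \; \tilde{T}_e = 0 \text{ for } e \in \col{E}_j^- \big]
      &= 1 - \Big( \sum_{e \in \col{E}_j^+} t_e + \sum_{e \in \col{E}_j^-} \tilde{t}_e \Big).
  \end{aligned}
\end{equation}
Denote the three quantities in parentheses by $\alpha_e$, $\beta_e$, and $\sigma_j$.
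Then
\begin{equation}
  w \, G_j = \sum_{e \in \col{E}_j^+} \alpha_e - \sum_{e \in \col{E}_j^-} (\alpha_e + \beta_e) + \sigma_j.
\end{equation}
The data thus determine $G$, hence $P(s)$, hence $Q(\xi)$.
This proves (i).

Now suppose $Q(\xi') = Q(\xi)$.
Keep $w$, $u$, and the fractions from Lemma~\ref{lem:reading} fixed, so that $P(s') = P(s)$.
Solve \eqref{eq:triangular} for $r'$, let $z'$ and $\mu'_e$ be the resulting values, and put
\begin{equation}
  t'_e = t_e + w (\mu'_e - \mu_e), \qquad
  \tilde{t}'_e = \tilde{t}_e - w (\mu'_e - \mu_e).
\end{equation}
This leaves $\alpha_e$ and $\beta_e$ unchanged.
It changes $\sigma_j$ by $w$ times the change in $G_j$, which is zero.
The sum of the sizes is also unchanged.
The new values are therefore admissible, and give the same data, provided that every $z'_l \in (0,1)$ and every new size is positive.

Both requirements hold by continuity when $\xi'$ is close to $\xi$, which proves (ii).
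They hold for every $\xi'$ when all $|r_l| < 1$ and all sizes $t_e, \tilde{t}_e$ exceed $w$, by the choice of $K$ and because $|\mu'_e - \mu_e| < 1$.
These inequalities define an open set $\col{T}$ of selection probabilities.
It is nonempty because $w$ can be taken as small as we like.
This proves (iii).

\section{Proof of Lemma~\ref{lem:dimension}}
\label{app:dimension}

Consider the fields $\mathbb{L} = \mathbb{Q}(x, \nu)$, $\mathbb{F} = \mathbb{Q}(x)$, and $\mathbb{K} = \mathbb{Q}(D) \subseteq \mathbb{L}$.
Let $m$ be the transcendence degree of $\mathbb{K}(x)$ over $\mathbb{K}$.
We use the Jacobian criterion, which states that in characteristic zero rational functions are algebraically independent if and only if their gradients are linearly independent over the field of rational functions.

Any $m + 1$ coordinates of $x$ satisfy a polynomial equation whose coefficients are polynomials in $D$, not all of which vanish identically in $(x, \nu)$.
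The equation holds at every parameter value.
For almost every $(x, \nu)$, some coefficient is nonzero at $D(x, \nu)$, so a single nontrivial equation in these coordinates holds throughout $\col{I}(x, \nu)$.
A manifold of dimension greater than $m$ has a projection to some $m + 1$ coordinates with nonempty interior, so it cannot lie in $\col{I}(x, \nu)$.
If $m = 0$, each coordinate has finitely many possible values.

Let $\col{N}$ be the space of vector fields in $(x, \nu)$, with coefficients in $\mathbb{L}$, that annihilate every entry of $D$.
Let $\col{P} \subseteq \mathbb{L}^n$ be the space of their $x$-components.
Its dimension is the rank of the Jacobian of $(D, x)$ minus that of $D$, which equals $m$ by the Jacobian criterion.
Let $X_1, \dots, X_m$ be the basis of $\col{P}$ in reduced row echelon form, and let $\tilde{X}_l \in \col{N}$ have $x$-component $X_l$.

The flow of $\tilde{X}_l$ preserves $D$, so it moves $x$ within the identified set.
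If $\psi$ is locally identified, it follows that $X_l \psi = 0$ at almost every $(x, \nu)$.
Hence $m \leq n - k$.

Suppose $m = n - k$.
Then at almost every $(x, \nu)$, the $X_l$ form the reduced row echelon basis of the kernel of the Jacobian of $\psi$ at $x$.
That basis does not depend on $\nu$, so the coefficients of the $X_l$ lie in $\mathbb{F}$.
Thus $X_l$ is a derivation of $\mathbb{F}$, and $\tilde{X}_l$ extends it to a derivation of $\mathbb{L}$ that vanishes on $\mathbb{K}$.
Let $\mathbb{F}_0$ be the subfield of $\mathbb{F}$ annihilated by all of the $X_l$.

We claim that elements $\mu_1, \dots, \mu_p$ of $\mathbb{F}$ that are linearly dependent over $\mathbb{K}$ are linearly dependent over $\mathbb{F}_0$.
Let $\sum_e c_e \mu_e = 0$ with $c_e \in \mathbb{K}$ not all zero.
Applying the $\tilde{X}_l$ repeatedly gives
\begin{equation}
  \label{eq:words}
  \sum_e c_e \, \Xi \mu_e = 0
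\end{equation}
for every composition $\Xi$ of the $X_l$, including the identity.
This is a homogeneous linear system for $c$ with coefficients in $\mathbb{F}$.
It has a nonzero solution over $\mathbb{L}$, so it has one over $\mathbb{F}$.
Choose a nonzero solution over $\mathbb{F}$ with as few nonzero entries as possible, scaled so that one entry is $1$.
Apply $X_l$ to the equation for $\Xi$ and subtract the equation for $X_l \Xi$.
This shows that $(X_l c_e)_e$ also solves \eqref{eq:words}.
It has fewer nonzero entries, so it is zero.
Hence every $c_e \in \mathbb{F}_0$, which proves the claim.

Applying the claim to monomials in $x$ shows that any $m + 1$ coordinates of $x$ are algebraically dependent over $\mathbb{F}_0$.
So $\mathbb{F}$ has transcendence degree at most $m$ over $\mathbb{F}_0$, and $\mathbb{F}_0$ contains $n - m = k$ algebraically independent elements $\varphi_1, \dots, \varphi_k$.
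At almost every $x$, their gradients are linearly independent and annihilate the kernel of the Jacobian of $\psi$.
They therefore span the same space as the gradients of $\psi_1, \dots, \psi_k$.

\section{Proof of Theorem~\ref{thm:bounds}(a)}
\label{app:bounds-necessary}

If the design identifies $\varphi$, then every vector field in the space $\col{N}$ of Appendix~\ref{app:dimension} annihilates $\varphi$.
By the Jacobian criterion, $\varphi$ is algebraic over $\mathbb{Q}(D)$.
Thus there is an identity
\begin{equation}
  \label{eq:algebraic}
  \sum_{j=0}^{p} c_j(D) \, \varphi^j = 0,
\end{equation}
where the $c_j$ are polynomials and $c_p(D)$ does not vanish identically.
Fix $(x, \nu)$ such that $c_p(D_0) \neq 0$ at $D_0 = D(x, \nu)$, as is true almost everywhere.
There is a constant $C$ that bounds all complex roots $t$ of $\sum_j c_j(D') t^j$ for all $D'$ in some complex neighborhood of $D_0$.

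Take any $(x', \nu')$ with data $D_0$, and replace each odds $o'_i$ by $o'_i e^{h_i}$, where $h$ is complex with all $|h_i| < \eta$.
This multiplies $1 - x'_i$ by $1 / \{ 1 + x'_i (e^{h_i} - 1) \}$ and multiplies $x'_i$ by $e^{h_i}$ times the same factor.
Both multipliers are $1 + O(\eta)$ uniformly in $x'$.
The probability of any event is a sum of nonnegative terms, each containing at most $n$ factors of the form $x'_i$ or $1 - x'_i$, so it is also multiplied by $1 + O(\eta)$.
Hence the entries of $D$ move by $O(\eta)$, uniformly in $(x', \nu')$.
Identity \eqref{eq:algebraic} remains valid at complex parameter values, so there is one $\eta > 0$ such that
\begin{equation}
  \label{eq:polydisc}
  |f(o' e^h)| \leq C \, |g(o' e^h)|
\end{equation}
for all $x' \in \col{I}(x, \nu)$ and all $h$ in the polydisc of radius $\eta$.
The inequality is obtained first where $g \neq 0$ and then everywhere by continuity.

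In particular, every zero of $g(o' e^h)$ in the polydisc is a zero of $f(o' e^h)$.
The complex zero set of $g$ has codimension one at each of its points, while the common zeros of the coprime polynomials $f$ and $g$ have codimension at least two.
Since $h \mapsto o' e^h$ is locally biholomorphic, $g(o' e^h)$ has no zero in the polydisc.

Suppose now that $M(x') \to 0$ along a sequence in $\col{I}(x, \nu)$.
Passing to a subsequence, the weights $(o')^\alpha / H(o')$ converge to numbers $\omega_\alpha \geq 0$ with sum $1$.
Then $f(o' e^h) / H(o')$ and $g(o' e^h) / H(o')$ converge uniformly on the polydisc to
\begin{equation}
  f_\infty(h) = \sum_{\alpha \in \col{A}} f_\alpha \omega_\alpha e^{\alpha \cdot h},
  \qquad
  g_\infty(h) = \sum_{\alpha \in \col{A}} g_\alpha \omega_\alpha e^{\alpha \cdot h},
\end{equation}
and $g_\infty(0) = 0$.
By Hurwitz's theorem, a uniform limit of holomorphic functions without zeros on a connected open set either has no zero or vanishes identically.
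So $g_\infty \equiv 0$, and \eqref{eq:polydisc} gives $f_\infty \equiv 0$.
Distinct exponentials are linearly independent, so $f_\alpha \omega_\alpha = g_\alpha \omega_\alpha = 0$ for all $\alpha$.
This is a contradiction, because some $\omega_\alpha > 0$ and $(f_\alpha, g_\alpha) \neq (0, 0)$.

\section{Proof of Theorem~\ref{thm:bounds}(b)}
\label{app:bounds-sufficient}

The aim is to build proportions in terms of which a positive multiple of $(f, g)$ is polynomial, with a multiplier no smaller than a constant times $1 / H$.

\subsection{Proportions with prescribed odds}

\begin{lemma}[Monomial odds]
  \label{lem:odds}
  For every $\delta \in \mathbb{Z}^n$, there is a base design with a proportion $y$ and a vector $c$ of further proportions, called anchors, such that
  \[
    \frac{y}{1 - y} = k(c) \, o^\delta,
  \]
  where $k(c)$ is a product of integer powers of the odds of the anchors.
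  For every distribution of $V$, the selection probabilities can be chosen to give the anchors any prescribed values in $(0,1)$.
\end{lemma}

Draw a simple random sample $B$ from the population.
Its fraction is the first anchor, with odds $\gamma_0$.
We first produce one factor $o_i^{-1}$, where $x_i = \P[V_j = 1 \giv \set{F}]$.
Add three samples for which everyone is eligible:
\begin{itemize}
\item $T$, stratified on $(B, V_j)$, with selection probabilities $\theta_{bv}$;
\item $T'$, stratified on $V_j$, with $\P[T' = 1 \giv V_j = 1] / \P[T' = 1 \giv V_j = 0] = \zeta$;
\item $U$, stratified on $B$, with $\P[U = 1 \giv B = 1] / \P[U = 1 \giv B = 0] = \lambda$.
\end{itemize}
Take the following five anchors, whose odds follow from Bayes' theorem:
\begin{equation}
  \begin{aligned}
    &\P[V_j = 1 \giv \set{F}, B = 0, T = 1], & \gamma_1 &= o_i \, \theta_{01} / \theta_{00}, \\
    &\P[V_j = 1 \giv \set{F}, T' = 1], & \gamma_2 &= o_i \, \zeta, \\
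    &\P[V_j = 1 \giv \set{F}, B = 1, T = 1, T' = 1], & \gamma_3 &= o_i \, \zeta \, \theta_{11} / \theta_{10}, \\
    &\P[B = 1 \giv V_j = 0, T = 1], & \gamma_4 &= \gamma_0 \, \theta_{10} / \theta_{00}, \\
    &\P[B = 1 \giv V_j = 1, T = 1, U = 1], & \gamma_5 &= \gamma_0 \, \lambda \, \theta_{11} / \theta_{01}.
  \end{aligned}
\end{equation}
Given any positive $o_i$ and $\gamma_0, \dots, \gamma_5$, these equations can be solved in order for $\theta_{01} / \theta_{00}$, $\zeta$, $\theta_{11} / \theta_{10}$, $\theta_{10} / \theta_{00}$, and $\lambda$.
Only ratios are prescribed, so all of the selection probabilities can be taken in $(0,1)$.
Eliminating the other ratios gives
\begin{equation}
  \lambda = \frac{\gamma_1 \gamma_2 \gamma_5}{\gamma_3 \gamma_4} \, o_i^{-1}.
\end{equation}
Interchanging the two values of $V_j$ gives a factor $o_i$ instead.

Use $|\delta_i|$ separate copies of the appropriate construction for each $i$, all with the same $B$.
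Let $y$ be the probability of $B = 1$ given membership in every copy of $U$.
Its odds are $\gamma_0$ times the product of the ratios $\lambda$, which proves the lemma.

\subsection{The design}

For each ordered pair $\alpha \neq \beta$ in $\col{A}$, apply Lemma~\ref{lem:odds} with $\delta = \alpha - \beta$, using separate samples.
This gives a proportion $y_{\alpha\beta}$ with odds $k_{\alpha\beta} \, o^{\alpha - \beta}$, so that
\begin{equation}
  \label{eq:swap}
  y_{\alpha\beta} \, o^{\beta - \alpha} = k_{\alpha\beta} (1 - y_{\alpha\beta}).
\end{equation}
Let $c$ collect all of the anchors, and define
\begin{equation}
  \Lambda = \sum_{\alpha \in \col{A}} o^{-\alpha} \prod_{\beta \neq \alpha} y_{\alpha\beta}.
\end{equation}
For every $\gamma \in \col{A}$, equation \eqref{eq:swap} gives
\begin{equation}
  \Lambda \, o^\gamma
  = \prod_{\beta \neq \gamma} y_{\gamma\beta}
  + \sum_{\alpha \neq \gamma} k_{\alpha\gamma} (1 - y_{\alpha\gamma}) \prod_{\beta \neq \alpha, \gamma} y_{\alpha\beta}.
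\end{equation}
Let $\Gamma(c)$ be a power of $\prod_l c_l (1 - c_l)$ high enough to clear the denominators of all $k_{\alpha\gamma}$.
Then $f^* = \Gamma \Lambda f$ and $g^* = \Gamma \Lambda g$ are integer polynomials in $(y, c)$.
In particular, $|g^*| \leq C$ for some constant $C$.

For a lower bound, choose $\alpha$ to maximize $o^\alpha$.
Then $o^{-\alpha} \geq 1 / H$, and $y_{\alpha\beta} \geq k_{\alpha\beta} / (1 + k_{\alpha\beta})$ for every $\beta \neq \alpha$.
Keeping only this term of $\Lambda$ gives
\begin{equation}
  \label{eq:lower}
  |g^*| \geq \chi(c) \, M(x),
  \qquad
  \chi(c) = \Gamma(c) \prod_{\alpha' \neq \beta'} \frac{k_{\alpha'\beta'}}{1 + k_{\alpha'\beta'}} > 0,
\end{equation}
where the product is over all ordered pairs in $\col{A}$.

Add a simple random sample of the population with fraction $\rho$, and apply Lemma~\ref{lem:encoding} to $\xi = (y, c, \rho)$ and
\begin{equation}
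  Q = \left( c, \; \rho f^* g^*, \; \rho (g^*)^2 \right).
\end{equation}
Because $\Gamma \Lambda > 0$, the data determine whether $g = 0$ and, if it is not, the value $f^* / g^* = \varphi$.

Fix $\varepsilon > 0$ and $x$ with $g \neq 0$.
The requirements $\tau \in \col{T}$ and $\rho < \{ \chi(c) \, \varepsilon / C \}^2$ define a nonempty open set of values of $\nu$.
Take $\nu$ in this set, and take any $x'$ with $\varphi(x') = \varphi(x)$ and $M(x') \geq \varepsilon$.
By Lemma~\ref{lem:odds}, we can choose base selection probabilities at $x'$ that give the same anchors $c$.
Let $g^{*\prime}$ be the resulting value of $g^*$, and put $\rho' = \rho \, (g^* / g^{*\prime})^2$.
By \eqref{eq:lower},
\begin{equation}
  0 < \rho' \leq \rho \, C^2 / \{ \chi(c) \, \varepsilon \}^2 < 1,
\end{equation}
and $Q$ has the same value at both parameter values.
Lemma~\ref{lem:encoding}(iii) now gives $x' \in \col{I}(x, \nu)$.

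\end{document}
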